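\documentclass[10pt,twocolumn,conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite,tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}[1]{\mathrm{E}[#1]}

\begin{document}
\title{Prioritized Multicast With Exponential Delays:\\ A Short Proof of Equal Freshness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source multicasts status updates over links with i.i.d.\ delays. It starts a new update as soon as $k$ priority nodes have received the current one, so the other nodes miss some updates. Zhong, Yates and Soljanin showed that, for exponential delays, the time-averaged age of information is nevertheless the same at all nodes. We give a short proof based on one decomposition for both groups. The average age depends on the node only through the mean time from the generation of an update until the node receives that update or a later one. With exponential delays, this time has the same distribution at every node. For continuous delay distributions with finite variance, the decomposition also recovers their general age formulas and gives the exact gap between the groups. The gap is $c/k$ for an exponential delay shifted by $c$.
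\end{abstract}

\section{Introduction}
A receiver that tracks a remote process needs recent information more than it needs every message. The age of information measures this need. If the newest update held by the receiver at time $t$ was generated at time $u(t)$, then the age is $t-u(t)$.

Early work \cite{KYG} computed the average age of a first-come first-served queue by cutting the area under the age curve into trapezoids. Later work treated queues in which a new update preempts the one in service \cite{IMTT,KKZ,TKM,SU}, and multicast sources that use acknowledgments to decide when to move on \cite{ZSY}. In \cite{ZYS}, the source waits only for a fixed group of $k$ priority nodes. The main result of that paper is that, for exponential link delays, the priority and non-priority nodes have equal average ages. Its proof uses a different area decomposition for each group. At a non-priority node, it finds two moments of a geometric sum of service intervals, conditioned on success or failure. The two answers are then reconciled by identities for harmonic numbers.

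In this work, we prove the theorem in two steps. First, the average age at any node is the mean \emph{refresh time} of that node plus a term common to all nodes. The refresh time runs from the generation of an update until the node receives that update or a later one. Second, restarting an exponential transmission has no effect on its completion time, so all nodes have the same refresh time distribution. The general formulas of \cite{ZYS} also follow from the first step, for delays with finite variance and, in the case of the non-priority formula, a continuous distribution. Theorems~\ref{thm:p}--\ref{thm:exp} are numbered as in \cite{ZYS}, and none of the results of that paper is used.

The closest work is that of Talak, Karaman and Modiano \cite{TKM}. A non-priority link is a preemptive queue with renewal arrivals, so formula \eqref{eq:np} below is an instance of \cite[Lemma~2]{TKM}; see also \cite{IMTT,KKZ,SU}. The shortest route to the theorem that we can assemble from earlier proofs solves the recursion in \cite{TKM} for the age at generation times and evaluates the result for exponential service \cite[Lemma~5]{TKM}. It then adds the separate calculation in \cite{ZYS} for a priority node, whose delays are not independent of the generation times. Our proof of the exponential case needs no recursion, no failure probability and no second area calculation.

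The bookkeeping in our first step is not new. The time until an update or any later one arrives is used for the infinite-server queue in \cite[Lemma~6]{TKM}, where it gives a formula of the same shape as Lemma~\ref{lem:age}. A similar forward-looking description of the age appears in \cite{DKAN}. Our observation is that this viewpoint covers both multicast groups at once and reduces their equality to memorylessness.

\section{Problem Formulation}
The source sends updates to nodes $1,\ldots,n$, of which nodes $1,\ldots,k$ have priority, with $1\le k<n$. Update $j$ needs service time $X_{ij}$ to reach node $i$. Throughout, the $X_{ij}$ are i.i.d.\ and nonnegative, with CDF $F$, mean $\mu>0$ and finite variance. Feedback is instantaneous. Thus update $j$ is generated at time $T_{j-1}$, where $T_0=0$ and
\[
T_j=T_{j-1}+Y_j,\qquad Y_j=\max(X_{1j},\ldots,X_{kj}).
\]
Node $i$ receives update $j$ at time $T_{j-1}+X_{ij}$ if $X_{ij}\le Y_j$, and otherwise never receives it. We write $Y$ for a generic service interval $Y_j$.

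Let $u_i(t)$ be the generation time of the newest update that node $i$ has received by time $t$, with $u_i(t)=0$ before the first delivery. The age is $\Delta_i(t)=t-u_i(t)$, and the average age is
\[
\Delta_i=\lim_{\tau\to\infty}\frac1\tau\int_0^\tau\Delta_i(t)\,dt .
\]
We will show that this limit exists almost surely. It is denoted $\Delta_P$ at a priority node and $\Delta_E$ at a non-priority node.

\begin{definition}
For a fixed node and $j\ge0$, the refresh time $R_j$ is the time from $T_j$ until the node first receives one of the updates $j+1,j+2,\ldots$.
\end{definition}

The vectors $\xi_j=(X_{1j},\ldots,X_{nj})$ are i.i.d., and $R_j$ is a fixed function of $(\xi_{j+1},\xi_{j+2},\ldots)$. Hence $R_j$ is distributed as $R=R_0$ and is independent of $Y_1,\ldots,Y_j$. To average dependent terms, we use the ergodic theorem in the following form \cite[Ch.~6]{Durrett}. If the $\xi_j$ are i.i.d.\ and $G_j=g(\xi_j,\xi_{j+1},\ldots)$ is integrable, then $J^{-1}\sum_{j=1}^JG_j\to\E{G_1}$ almost surely.

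We write $X_{\ell:m}$ for the $\ell$-th smallest of $m$ independent service times, and $\mu_{\ell:m}$ and $\sigma^2_{\ell:m}$ for its mean and variance. When $F$ is exponential with rate $\lambda$, the interval $Y$ is a sum of independent exponential spacings with rates $k\lambda,(k-1)\lambda,\ldots,\lambda$. In that case,
\begin{equation}\label{eq:mom}
\mu_{k:k}=\frac{H_k}{\lambda},\qquad \sigma^2_{k:k}=\frac{H_k^{(2)}}{\lambda^2},
\end{equation}
where $H_k=\sum_{\ell=1}^k1/\ell$ and $H_k^{(2)}=\sum_{\ell=1}^k1/\ell^2$.

\section{Priority Nodes}

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=0.45cm,y=0.3cm]
\fill[lightgray] (3,0)--(12,9)--(12,5)--(7,0)--cycle;
\draw[<->] (0,10) node[above]{$\Delta_i(t)$}--(0,0)--(15,0) node[right]{$t$};
\draw[very thick] (0,0)--(5,5)--(5,2)--(12,9)--(12,2)--(14,4);
\draw[dashed] (3,0)--(5,2) (7,0)--(12,5) (10,0)--(12,2);
\node at (5,0){$\bullet$}; \node at (12,0){$\bullet$};
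\node[below] at (3,0){$T_{j-1}$};
\node[below] at (7,0){$T_j$};
\node[below] at (10,0){$T_{j+1}$};
\node at (8.5,3.5){$A_j$};
\draw[|<->|] (3,-2.4)--node[below]{$Y_j$}(7,-2.4);
\draw[|<->|] (7,-2.4)--node[below]{$R_j$}(12,-2.4);
\end{tikzpicture}
\caption{Every service interval contributes one trapezoid, whether or not its update is delivered. Deliveries are marked by $\bullet$. Here update $j+1$ is missed.}
\label{fig:age}
\end{figure}

We begin with a decomposition that holds at every node, shown in Fig.~\ref{fig:age}.

\begin{lemma}\label{lem:age}
At any node $i$ with $\E{R}<\infty$, almost surely
\[
\Delta_i=\E{R}+\frac{\E{Y^2}}{2\E{Y}} .
\]
\end{lemma}

\begin{proof}
The age $\Delta_i(t)$ is the length of $[u_i(t),t]$, so it is the sum over $j\ge1$ of the lengths of $[u_i(t),t]\cap[T_{j-1},T_j]$. The $j$-th length is zero until time $T_{j-1}$ and grows at unit rate to $Y_j$. It keeps that value until time $T_j+R_j$ and is zero afterwards. Its integral is therefore
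\[
A_j=Y_j^2/2+Y_jR_j,
\]
and
\begin{equation}\label{eq:sand}
\sum_{j:\,T_j+R_j\le\tau}A_j\le\int_0^\tau\Delta_i(t)\,dt\le\sum_{j:\,T_{j-1}\le\tau}A_j .
\end{equation}
By the ergodic theorem, the running averages of $Y_j$, $R_j$ and $A_j$ converge to their finite means. In particular, $R_j/j\to0$, so the nondecreasing sequences $T_j+R_j$ and $T_{j-1}$ are both asymptotic to $j\E{Y}$. Each sum in \eqref{eq:sand} thus consists of the first $(1+o(1))\tau/\E{Y}$ terms, which gives $\Delta_i=\E{A_1}/\E{Y}$. Finally, $\E{A_1}=\E{Y^2}/2+\E{Y}\E{R}$, because $Y_1$ and $R_1$ are independent.
\end{proof}

A priority node $i$ receives every update, so its refresh time is $R=X_{i1}$. Since $\E{Y^2}=\mu_{k:k}^2+\sigma^2_{k:k}$, Lemma~\ref{lem:age} gives the first result.

\begin{theorem}\label{thm:p}
For service times with finite variance, a priority node has average age
\[
\Delta_P=\mu+\frac{\mu_{k:k}}{2}+\frac{\sigma^2_{k:k}}{2\mu_{k:k}} .
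\]
\end{theorem}

\section{Non-priority Nodes}
At a non-priority node, the service times are independent of the sequence $Y_1,Y_2,\ldots$. Let $X$ be such a service time, and let $q=\Pr(X>Y)$. By symmetry, $q\le1/(k+1)$, with equality when $F$ is continuous.

\begin{theorem}\label{thm:np}
For service times with finite variance, a non-priority node has average age
\begin{equation}\label{eq:np}
\Delta_E=\frac{\E{\min(X,Y)}}{1-q}+\frac{\E{Y^2}}{2\E{Y}} .
\end{equation}
If $F$ is continuous, then with $a=\mu_{k:k+1}$ and $b=\mu_{k+1:k+1}$,
\begin{align}
\Delta_E={}&\frac1k\sum_{\ell=1}^k\mu_{\ell:k+1}
+\frac{\sigma^2_{k:k+1}+k\sigma^2_{k+1:k+1}}{2(k+1)\mu_{k:k}}\nonumber\\
&+\frac{\frac{k+2}{k}a^2+kb^2+2ab}{2(k+1)\mu_{k:k}} .\label{eq:os}
\end{align}
\end{theorem}

\begin{proof}
Interval $j$ adds $\min(X_{ij},Y_j)$ to $R$ if node $i$ has missed updates $1,\ldots,j-1$, and adds nothing otherwise. This event has probability $q^{j-1}$ and is independent of $\xi_j$. Summing over $j$ gives $\E{R}=\E{\min(X,Y)}/(1-q)$, the familiar mean completion time under restart \cite{PR}. Now \eqref{eq:np} follows from Lemma~\ref{lem:age}. The Appendix rewrites it as \eqref{eq:os}.
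\end{proof}

Formula \eqref{eq:os} is the one stated in \cite{ZYS}, where the absence of ties is implicit in the value $q=1/(k+1)$. Some such assumption is needed: for a constant service time $c$, the average age is $3c/2$, whereas \eqref{eq:os} would give $3c/2+c/k$.

We now come to the main result. Its proof does not use Theorem~\ref{thm:np}.

\begin{theorem}\label{thm:exp}
If the service times are exponential with rate $\lambda$, then for every $k\ge1$, almost surely
\[
\Delta_E=\Delta_P=\frac1\lambda+\frac{H_k}{2\lambda}+\frac{H_k^{(2)}}{2\lambda H_k} .
\]
\end{theorem}

\begin{proof}
At a priority node, $R=X_{i1}$ is exponential with rate $\lambda$. At a non-priority node, fix $x\ge0$, condition on $Y_1,Y_2,\ldots$, and let $m$ satisfy $T_m\le x<T_{m+1}$. Then $R>x$ exactly when $X_{ij}>Y_j$ for all $j\le m$ and $X_{i,m+1}>x-T_m$. This has conditional probability
\[
e^{-\lambda Y_1}\cdots e^{-\lambda Y_m}\,e^{-\lambda(x-T_m)}=e^{-\lambda x}.
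\]
So $\E{R}=1/\lambda$ at every node, and the claim follows from Lemma~\ref{lem:age} and \eqref{eq:mom}.
\end{proof}

The equality of the refresh time distributions says more. For $0\le x<t$, we have $\Delta_i(t)>x$ exactly when $T_j+R_j>t$, where $j$ is the index with $T_{j-1}<t-x\le T_j$. Hence
\[
\Pr(\Delta_i(t)>x)=\sum_{j\ge1}\Pr(T_{j-1}<t-x\le T_j,\ R_j>t-T_j).
\]
Since $R_j$ is independent of $(T_{j-1},T_j)$, the right side depends on the node only through the distribution of $R$. With exponential service, all nodes therefore have the same age distribution at each time $t$.

\section{Evaluation}
For shifted exponential service, the two groups were compared by simulation in \cite{ZYS}, where it was also suggested that the hazard rate governs their difference. We can make the comparison exactly. Let
\[
r=\E{X-Y\mid X>Y}
\]
be the mean service time that remains when a transmission is terminated.

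\begin{corollary}\label{cor:gap}
If $F$ is continuous with finite variance, then
\[
\Delta_E-\Delta_P=\frac{\mu-r}{k} .
\]
The gap is nonnegative if $F$ has a nondecreasing hazard rate on $[0,\infty)$, and nonpositive if it has a nonincreasing one. If $X$ is a constant $c\ge0$ plus an exponential variable, the gap is $c/k$.
\end{corollary}

The proof is given in the Appendix. The value $c/k$ accounts for both trends of the gap in the simulations of \cite{ZYS}: it grows linearly with the shift and vanishes as the priority group grows. The sign agrees with the known advice to avoid preemption when a new transmission tends to take longer than one in progress \cite{BSS}.

\section{Conclusion}
In prioritized multicast with i.i.d.\ delays of finite variance, the average ages of two nodes differ by exactly the difference of their mean refresh times. A terminated transmission replaces its remaining service time by a new one. For exponential delays these have the same distribution, so the delivery guarantee brings no gain in freshness. We have assumed instantaneous feedback and independence across updates, and have not studied how the comparison changes without them.

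\appendix

\begin{proof}[Proof of \eqref{eq:os}]
For continuous $F$, the rank of $X$ among itself and the $k$ priority service times is uniform and independent of the ordered values. If the rank is $\ell\le k$, then $\min(X,Y)=X_{\ell:k+1}$ and $Y=X_{k+1:k+1}$. If the rank is $k+1$, then $\min(X,Y)=Y=X_{k:k+1}$. Thus
\begin{align*}
(k+1)\E{\min(X,Y)}&=a+\textstyle\sum_{\ell=1}^k\mu_{\ell:k+1},\\
(k+1)\E{Y}&=a+kb,\\
(k+1)\E{Y^2}&=\sigma^2_{k:k+1}+k\sigma^2_{k+1:k+1}+a^2+kb^2 .
\end{align*}
Substitute the first and third lines into \eqref{eq:np}, with $1-q=k/(k+1)$ and $\E{Y}=\mu_{k:k}$. By the second line, the resulting term $a/k$ equals $(2a^2/k+2ab)/(2(k+1)\mu_{k:k})$. This gives \eqref{eq:os}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
We have $\E{\min(X,Y)}=\mu-qr$ and $q=1/(k+1)$. Theorem~\ref{thm:p} and \eqref{eq:np} give
\[
\Delta_E-\Delta_P=\frac{\mu-qr}{1-q}-\mu=\frac{\mu-r}{k} .
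\]
Let $\bar F=1-F$. If the hazard rate is nondecreasing, then $-\log\bar F$ is convex and vanishes at $0$, so $\bar F(y+x)\le\bar F(y)\bar F(x)$. Integrating over $x\ge0$ yields $\E{(X-y)^+}\le\mu\bar F(y)$. Averaging over $y=Y$ yields $qr\le q\mu$. For a nonincreasing hazard rate, $-\log\bar F$ is concave and the inequalities reverse. For a shifted exponential with rate $\lambda$, we have $Y\ge c$, so memorylessness gives $r=1/\lambda=\mu-c$.
\end{proof}

\end{document}
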